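\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Load Balancing Policies with Memory: the Cavity Method is Exact for Exponential Job Sizes and for LL($d$) with Interrupted Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dispatcher that stores the ids of idle servers can use them before it falls back on the shortest (SQ($d$)) or least loaded (LL($d$)) of $d$ sampled queues. Hellemans and Van Houdt showed that, within the cavity method, such a memory acts on the response time as a reduction of the arrival rate from $\lambda$ to $\lambda\pi_0^{1/d}$, where $\pi_0$ is the probability that the memory is empty. They left open whether this describes the actual system as the number of servers grows.

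We prove that it does, in steady state, in the following cases. With exponential job sizes we cover both policies, all four of their memory schemes and every load below one. For LL($d$) with interrupted probing we cover every job size distribution with a finite mean, again at every load below one. For LL($d$) with bounded or unbounded continuous probing we cover job sizes with a bounded decreasing hazard rate, and arbitrary job sizes with a finite mean if $d\le3$ or the load is at least $1-1/(12d)$. In these cases the queues are asymptotically independent and the response time converges in distribution. Its mean converges if job sizes have a finite variance.
\end{abstract}
\maketitle

\section{Introduction}

Large server clusters commonly assign a job after inspecting only $d$ randomly sampled servers. The SQ($d$) policy picks the one with the fewest jobs \cite{Mitz,VDK}, and the LL($d$) policy picks the one with the least work \cite{BLP12,HV18}. Hellemans and Van Houdt \cite{HV} added a memory that holds ids of idle servers. They considered four ways to fill it: interrupted probing (IP), continuous probing (CP), bounded continuous probing (BCP) and idle server messaging (ISM). Their main result is that the response time with memory at arrival rate $\lambda$ is distributed as the response time without memory at arrival rate $\lambda\pi_0^{1/d}$.

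That result concerns the queue at the cavity \cite{BLP10}. To apply it to a system of $N$ servers one has to assume that the queues become independent in steady state as $N\to\infty$ (the \emph{ansatz}), and that the memory is then empty with the predicted probability $\pi_0$. In \cite{HV} this is supported by simulation. Its proof is posed as future work, for SQ($d$) with exponential job sizes and for LL($d$) with general job sizes.

The aim of this paper is to remove these assumptions. For a load below one, we prove the ansatz and the convergence of the stationary response time in the following cases.
\begin{enumerate}
\item Exponential job sizes, for SQ($d$) and LL($d$), with any of the four schemes and any fixed memory size (Theorems \ref{thm:SQ} and \ref{thm:DHR}).
\item Job sizes with a bounded decreasing hazard rate, for LL($d$) with IP, CP or BCP (Theorem \ref{thm:DHR}). This includes all hyperexponential distributions.
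\item Arbitrary job sizes with a finite mean, for LL($d$) with IP, and for LL($d$) with CP or BCP if $d\le 3$ or the load is at least $1-1/(12d)$ (Theorem \ref{thm:gen}).
\end{enumerate}
This settles the SQ($d$) question of \cite{HV}. The LL($d$) question is settled for IP, and only in part for the other schemes. In particular, we treat ISM for exponential job sizes only.

Without memory, the ansatz was proved in \cite{BLP12} for LL($d$) with general job sizes and for SQ($d$) with a decreasing hazard rate, and in \cite{SS} for a larger class of workload based policies. With memory, the closest rigorous results that we know of concern other policies. In \cite{GTZ} the steady state limit is obtained for exponential job sizes when idle servers send messages at a constant rate and jobs that find no id are routed at random. In \cite{LN} a fluid limit is derived for the policy of \cite{MPS}. In \cite{AD} the dispatcher keeps an observation of every server, and global stability is shown for exponential job sizes and loads below $1-1/d$. Join-Idle-Queue with unlimited memory is treated in \cite{Stolyar,FS}. The general steady state results of \cite{AG} for models with two time scales assume a unique and stable fixed point.

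The proofs in \cite{BLP12,SS} use that a system which starts with larger queues keeps larger queues. The limit equations of SQ($d$) with IP or BCP still have this property, but in general the memory interferes with it. Under ISM, more servers with one job produce more messages, which can slow the growth of longer queues. Under LL($d$), a system with more busy servers sends fewer jobs to idle servers, and can therefore create fewer moderate workloads.

We therefore work with a stationary, possibly random, limit process. We take its maximum with a deterministic profile and use that this maximum has no drift on average. The device is borrowed from conservation laws \cite{Kruzhkov,CT}. The work lies in choosing the variables and profiles so that the resulting inequalities force the fraction of busy servers to be constant. The memory is averaged out by the occupation measure method of \cite{HK}, except for LL($d$) with ISM. There the times of the messages are determined by the workloads, and a separate argument is needed.

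Section \ref{sec:model} gives the model and Section \ref{sec:schemes} the memory schemes. In Section \ref{sec:limit} we construct the limit process. It is analysed in Section \ref{sec:analysis}, which contains the three theorems. Section \ref{sec:concl} lists what remains open.

\section{Model Description}\label{sec:model}

There are $N$ first-come-first-served servers of unit speed, and jobs arrive as a Poisson($\lambda N$) process. Job sizes are i.i.d.\ and positive, with cdf $G$, ccdf $\bar G$ and mean one. The load is therefore $\lambda$, and we assume $0<\lambda<1$ throughout. Each job carries a \emph{sample} of $d$ servers, drawn independently and uniformly. The memory is a set of idle servers. If it is nonempty, an arriving job goes to a uniformly chosen member, which leaves the memory. Otherwise the job goes to the sampled server with the fewest jobs (SQ($d$)) or the least work (LL($d$)), with ties broken at random. Whenever we consider SQ($d$) or ISM, job sizes are exponential.

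We write $S$ for a job size, $S_e$ for a variable with density $\bar G$, and $\bar G_e(w)=\P(S_e>w)$. The symbol $*$ denotes convolution over $[0,w]$, and $\vee,\wedge$ denote maximum and minimum. For $x:[0,\infty)\to[0,1]$ let
\[
\Gamma[x](w)=\int_{(0,w]}x(w-s)^d\,G(ds)-x(w)^d .
\]
If $x$ is nonincreasing, then
\begin{equation}\label{eq:Gamma}
\Gamma[x]\ge-x^d\bar G,\qquad \int_0^T\Gamma[x](w)\,dw=-(x^d*\bar G)(T).
\end{equation}
In particular $\Gamma[x]$ is then integrable, with integral $-x(\infty)^d$.

\subsection{The queue at the cavity}

Each scheme has a constant $\pi_0$, given in Section \ref{sec:schemes}. Put $\alpha^*=\lambda\pi_0$. The equilibrium queue length and workload tails found in \cite{HV} satisfy
\begin{align}
&u_1^*=\lambda,\qquad u^*_{k+1}=\alpha^*(u_k^*)^d&&\text{for SQ($d$)},\label{eq:cavSQ}\\
&\bar F=\lambda\bar G_e+\alpha^*\bar F^d*\bar G&&\text{for LL($d$)}.\label{eq:cavLL}
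\end{align}
We also need \eqref{eq:cavLL} with other parameters (compare \cite{HV18}).

\begin{proposition}\label{prop:profile}
For $a\in[0,\lambda]$ and $\beta\in[0,1]$, the equation $x=\beta\bar G_e+a\,x^d*\bar G$ has a unique solution $\bar F_{a,\beta}$ with values in $[0,1]$. It is nonincreasing and Lipschitz, tends to zero, and satisfies $-x'=\beta\bar G+a\Gamma[x]$ a.e.
\end{proposition}
\begin{proof}
Uniqueness follows from Gronwall's inequality, and the case $\beta=0$ is trivial. If $0\le x\le\beta$ is nonincreasing, the right side equals $\beta\P(V+S_e>w)$, where $V$ is independent of $S_e$ and has ccdf $ax^d/\beta$. It is therefore nonincreasing and at most $\beta$. The iterates starting from $0$ increase to a solution. Its limit satisfies $x(\infty)=ax(\infty)^d$, so it is zero. Differentiating the equation gives the remaining claims.
\end{proof}

Multiplying \eqref{eq:cavSQ} and \eqref{eq:cavLL} by $\pi_0^{1/d}$ gives the equations of the policy without memory at arrival rate $\lambda\pi_0^{1/d}$. This is the observation of \cite{HV}. Let $\tilde R$ be the response time of that policy in the large system limit. For LL($d$), it is the sum of a job size and an independent waiting time with ccdf $\pi_0\bar F^d$. For SQ($d$), it is the response time of a job that finds at least $k\ge1$ jobs with probability $\pi_0(u_k^*)^d$.

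\begin{definition}\label{def:exact}
The cavity method is \emph{exact} if the stationary systems satisfy the following as $N\to\infty$.
\begin{enumerate}
\item The probability that the memory is empty tends to $\pi_0$.
\item The queue lengths (for SQ($d$)) or workloads (for LL($d$)) of any fixed number of servers converge in distribution to i.i.d.\ variables with tail \eqref{eq:cavSQ} or \eqref{eq:cavLL}, respectively.
\item The response time $R^N$ converges in distribution to $\tilde R$. If $\E S^2<\infty$, then also $\E R^N\to\E\tilde R<\infty$.
\end{enumerate}
\end{definition}

\section{Discovering idle servers}\label{sec:schemes}

We now recall the schemes of \cite{HV} and derive the properties that we need. We take $d\ge2$ for the three probing schemes and $d\ge1$ for ISM. The memory size $A\ge1$ of BCP and ISM does not depend on $N$.

For a probing scheme, suppose that the fraction of busy servers is frozen at $b$. A sample then contains a binomial$(d,1-b)$ number $\ell$ of idle servers. For $N=\infty$, the number $M$ of stored ids at arrivals is a Markov chain. We denote its transition matrix by $P_b$ and its invariant probability of state $0$ by $\pi(b)$. We set $\pi_0=\pi(\lambda)$.

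\subsection{Interrupted probing (IP)}
The sample is inspected only if the job finds the memory empty. The sampled servers that are still idle after the assignment are stored. The chain moves from $0$ to $(\ell-1)^+$ and otherwise decreases by one, so
\[
\pi(b)=\frac1{b^d+d(1-b)} .
\]
This is increasing in $b$.

\subsection{Continuous probing (CP and BCP)}
Under CP the sampled servers that are still idle are added to the memory after every assignment, so $M$ moves to $(M+\ell-1)^+$. Put $b_0=1-1/d$. For $b>b_0$ we have $\pi(b)=d(b-b_0)/b^d$. For $b\le b_0$ there is no invariant probability vector, and we set $\pi(b)=0$.

Under BCP the servers are added, in the order sampled, until $A$ ids are stored. Thus $M$ moves to $A\wedge(M+\ell-1)^+$, and the invariant vector is unique for every $b\in[0,1]$.

\begin{proposition}\label{prop:slope}
For CP and BCP, $\pi$ is nondecreasing and locally Lipschitz on $(0,1]$. With $H(b)=\pi(b)b^d$ we have
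\[
1-H(b)\le d(1-b),\qquad \pi'(b)\le(d-1)\frac{1-H(b)}{b^{d+1}}\quad\text{a.e.}
\]
\end{proposition}
\begin{proof}
For BCP, couple the chains for different $b$ so that $\ell$, and hence $M$, is nonincreasing in $b$. This shows that $\pi$ is nondecreasing. One step changes $M$ by $\ell-1+\one\{M=\ell=0\}-(M+\ell-1-A)^+$. In steady state this has mean zero, so
\[
H(b)=1-d(1-b)+\E(M+\ell-1-A)^+ .
\]
The last term is nonnegative and nonincreasing in $b$. Hence $H\ge1-d(1-b)$ and $H$ is $d$-Lipschitz. Both facts are immediate for CP, as is the monotonicity of $\pi$. Finally,
\[
b^{d+1}\pi'=bH'-dH\le db-dH\le(d-1)(1-H).\qedhere
\]
\end{proof}

\subsection{Idle server messaging (ISM)}
A server that becomes idle sends one message. Its id is stored if the memory holds fewer than $A$ ids, and the message is lost otherwise. Suppose that messages and jobs arrive as independent Poisson processes with rates $\lambda-y\ge0$ and $\lambda$, and put $s=1-y/\lambda$. The rate of jobs that find the memory empty is then
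\[
\psi(y)=\frac{\lambda}{1+s+\dots+s^A}.
\]
The rate of lost messages is $\psi(y)-y=\lambda s^{A+1}/(1+s+\dots+s^A)$, which increases with $s$. Hence $\psi$ is positive, nondecreasing and $1$-Lipschitz, and $y\le\psi(y)\le\lambda$. It follows that
\[
\Phi(y,b)=y-\psi(y)b^d
\]
is nondecreasing in $y$ for every $b\in[0,1]$. Moreover, $\Phi(y,\lambda)=0$ holds exactly when $1-s^{A+1}=\lambda^d$. At that point $\psi(y)=\lambda\pi_0$, where
\[
\pi_0=\frac{1-(1-\lambda^d)^{1/(A+1)}}{\lambda^d}
\]
is the value given in \cite{HV}.

\section{Description of the limit process}\label{sec:limit}

In this section we let $N\to\infty$ in the stationary system, without assuming any independence. At time $t$, let $b^N(t)$ be the fraction of busy servers, $u_k^N(t)$ the fraction with at least $k$ jobs and $x^N(t,w)$ the fraction with workload above $w$. Let $M^N(t)$ be the number of stored ids and put $\alpha^N(t)=\lambda\one\{M^N(t)=0\}$. We often omit $t$ from stationary quantities.

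\begin{proposition}\label{prop:stable}
For every $N$ there is a unique stationary distribution. It is exchangeable and $\E b^N=\lambda$. For SQ($d$) we have $\E u^N_k\le\lambda^k$. For LL($d$), the function $\E x^N(\cdot)$ is $\lambda$-Lipschitz and
\begin{equation}\label{eq:mean}
\E x^N=\lambda\bar G_e+\E[\alpha^N(x^N)^d]*\bar G\le\bar F_{\rm MG},
\end{equation}
where $\bar F_{\rm MG}$ is the workload ccdf of the M/G/1 queue with arrival rate $\lambda$.
\end{proposition}
\begin{proof}
Given the state, the mean queue length or workload found by a job is at most the average over the servers. For SQ($d$), the drift of $\sum_iQ_i^2$, with $Q_i$ the queue lengths, is thus at most $2N-2(1-\lambda)\sum_iQ_i$. For LL($d$), let $\|W\|$ be the Euclidean norm of the workload vector. A job sent to server $i$ raises it by at most $SW_i/\|W\|+\min(S,S^2/\|W\|)$. Its drift is therefore at most
\[
-(1-\lambda)+\lambda N\E\min(S,S^2/\|W\|),
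\]
and the last term vanishes as $\|W\|\to\infty$.

From any bounded set, one fixed state is reached in bounded time with probability bounded below. First let the system empty. With probing, at most $N$ jobs that each sample only their own server clear the memory, after which the system empties again. With ISM, $N$ jobs occupy all servers, which then become idle in a prescribed order. Foster's criterion gives a unique stationary distribution, and uniqueness gives exchangeability.

For SQ($d$), level crossing gives $\E u_1^N=\lambda$ and $\E u^N_{k+1}=\E[\alpha^N(u_k^N)^d]\le\lambda\E u_k^N$. For LL($d$), the waiting time $V^N$ satisfies $\lambda\P(V^N>w)=\E[\alpha^Nx^N(w)^d]$. A server has workload above $w$ at time $0$ exactly when, at time $w$, it serves a job that arrived by time $0$. By Campbell's formula,
\[
\E x^N(w)=\lambda\int_w^\infty\P(V^N\le s<V^N+S)\,ds=\lambda\P(V^N+S_e>w).
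\]
This gives the equality in \eqref{eq:mean}, the value at $0$ and the Lipschitz bound. Iterating $\E x^N\le\lambda\bar G_e+\lambda(\E x^N)*\bar G$ bounds $\E x^N$ by the Pollaczek--Khinchin series.
\end{proof}

Run the stationary systems for $t\in\mathbb R$. Put $L_j^N(t)=\int_0^t\one\{M^N(s)=j\}ds$ and, for $t\le\tau$, put $z^N(t,\tau)=x^N(t,\tau-t)$. Every sequence of values of $N$ has a subsequence along which the $L_j^N$, together with the $u_k^N$ or $z^N$, converge jointly in law at rational arguments. By Skorokhod's representation we take the convergence to be almost sure.

The function $z^N$ is nondecreasing in $t$ and nonincreasing in $\tau$. Define $z(t,\tau)$ as the supremum of its limits at rational $t'<t$ and $\tau'>\tau$, and let $x(t,w)=z(t,t+w)$. The difference $z^N(t,\tau)-z^N(t',\tau')$ is nonnegative, with mean at most $\lambda(t-t'+\tau'-\tau)$. Therefore $x^N(t,w)\to x(t,w)$ in $L^1$ for every $t$ and every $w\ge0$. For SQ($d$), $u_k^N$ makes jumps of size $1/N$ at rate at most $2N$, so $u^N_k(t)\to u_k(t)$ in $L^1$ with $u_k$ Lipschitz. We write $b(t)$ for $x(t,0)$ or $u_1(t)$.

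The limit of $L_j^N$ is Lipschitz. Let $\gamma_j$ be its upper right derivative and put $\alpha=\lambda\gamma_0$. The indicators $\one\{M^N=j\}$ converge weakly in time to $\gamma_j$. Hence, if $\phi^N$ is uniformly bounded and $\phi^N(s)\to\phi(s)$ in $L^1$ for each $s$, then
\begin{equation}\label{eq:weak}
\int_{t_1}^{t_2}\one\{M^N(s)=j\}\phi^N(s)\,ds\to\int_{t_1}^{t_2}\gamma_j(s)\phi(s)\,ds\quad\text{in }L^1 .
\end{equation}

We call $(u,\alpha)$ or $(x,\alpha)$ a \emph{limit process}. It is stationary, it has $\E b=\lambda$, and it inherits \eqref{eq:mean} and the tail bounds. By stationarity, a relation that holds for a.e.\ $t$ holds almost surely at each fixed $t$. If $b$ is Lipschitz, then
\begin{equation}\label{eq:nodrift}
\E[\phi(b)b']=0\quad\text{for every bounded measurable }\phi,
\end{equation}
because $\phi(b)b'$ is the derivative of a bounded stationary process.

\begin{proposition}\label{prop:eq}
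For SQ($d$), a limit process satisfies, for a.e.\ $t$ and $k\ge2$,
\begin{equation}\label{eq:ODE}
u_1'=\lambda-\alpha u_1^d-(u_1-u_2),\qquad u_k'=\alpha(u_{k-1}^d-u_k^d)-(u_k-u_{k+1}).
\end{equation}
For LL($d$), put $J(t,w)=\lambda\bar G(w)+\alpha(t)\Gamma[x(t,\cdot)](w)$. For each $\tau$, almost surely,
\begin{equation}\label{eq:char}
z(t,\tau)=\int_{-\infty}^tJ(s,\tau-s)\,ds\qquad\text{for all }t\le\tau .
\end{equation}
If the hazard rate of $G$ is bounded by $g_0$, then $x(t,\cdot)$ is $g_0$-Lipschitz, $b$ is Lipschitz, and \eqref{eq:char} holds for all $\tau$ simultaneously.
\end{proposition}
\begin{proof}
The right sides of \eqref{eq:ODE}, evaluated at $(u^N,\alpha^N)$, are the exact drifts of the $u_k^N$. A job that arrives at time $s$ and waits for a time $V$ raises $z^N(\cdot,\tau)$ by $1/N$ exactly when $V\le\tau-s<V+S$. So the drift of $z^N(\cdot,\tau)$ is $J(s,\tau-s)$ evaluated at $(x^N,\alpha^N)$. On bounded intervals the associated martingales have variance $O(1/N)$. We pass to the limit by \eqref{eq:weak}, and note that $z(-\infty,\tau)=0$ by \eqref{eq:mean}.

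By Fubini's theorem,
\begin{equation}\label{eq:J}
J(t,w)=(\lambda-\alpha(t) b(t)^d)\bar G(w)+\alpha(t)\int_{(0,w]}\bar G(w-v)\,\mathrm d_v\big(-x(t,v)^d\big),
\end{equation}
so $0\le J\le\lambda$. If the hazard rate is at most $g_0$, then $e^{g_0w}\bar G(w)$ is nondecreasing, and by \eqref{eq:J} so is $e^{g_0w}J(t,w)$. Hence $e^{g_0\tau}$ times the right side of \eqref{eq:char} is nondecreasing in $\tau$. Using \eqref{eq:char} for rational $\tau$, we find that the nonincreasing, right-continuous function $z(t,\cdot)$ is $g_0$-Lipschitz. The same monotonicity then extends \eqref{eq:char} to all $\tau$. As $z$ is also $\lambda$-Lipschitz in $t$, the function $b(t)=z(t,t)$ is Lipschitz.
\end{proof}

The next two propositions identify $\alpha$.

\begin{proposition}\label{prop:avg}
For IP and BCP we have $\alpha=\lambda\pi(b)$ a.s. For CP we have $\alpha\le\lambda\pi(b)$ a.s., with equality if $\P(b<b_0)=0$.
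\end{proposition}
\begin{proof}
If $M^N=j$, its value after the next arrival has law $P_{b^N}(j,\cdot)$ up to an error $O((j+1)/N)$. The error accounts for samples that contain a repeated or an already stored server. Let $\phi$ have finite support. Divide the martingale decomposition of $\phi(M^N)$ by $N$ and use \eqref{eq:weak}. This gives $\sum_j\gamma_j\,(P_b\phi-\phi)(j)=0$ for a.e.\ $t$, where the sum has finitely many nonzero terms. Thus $\gamma P_b=\gamma$. For IP and BCP we have $\sum_j\gamma_j=1$, and for CP we have $\sum_j\gamma_j\le1$. This proves all claims but the last.

Under CP an arrival changes $M^N$ by $\ell'-1+\one\{M^N=\ell'=0\}$, where $\ell'$ counts the distinct sampled servers that are idle and not stored. The mean change is zero and $\E\ell'\le d(1-\lambda)$. Hence $\E[\alpha b^d]\ge\lambda d(\lambda-b_0)$. If $b\ge b_0$ a.s., the right side equals $\E[\lambda\pi(b)b^d]$, which forces $\alpha=\lambda\pi(b)$.
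\end{proof}

We will use this proposition through the property
\begin{equation}\label{eq:between}
\alpha\text{ lies between }\alpha^*\text{ and }\lambda\pi(b)\quad\text{a.s.}
\end{equation}
It always holds for IP and BCP. It holds for CP if $\P(b<b_0)=0$, and also if $\lambda\le b_0$, since then $\alpha^*=0$.

\begin{proposition}\label{prop:ISM}
For SQ($d$) or LL($d$) with ISM and exponential job sizes, the bounded process $y=b'+\alpha b^d$ satisfies $y\le\lambda$ and $\alpha=\psi(y)$ a.s. In particular $b'=\Phi(y,b)$.
\end{proposition}
\begin{proof}
For SQ($d$), $M^N$ has birth rate $N(u_1^N-u_2^N)$ and death rate $\lambda N$, and $u_1-u_2=\lambda-y$ by \eqref{eq:ODE}. The test function argument of Proposition \ref{prop:avg} gives the claim.

Consider LL($d$) and fix $\delta\in(0,1)$. The number of messages in $(0,\delta]$ is the number of jobs sent to idle servers minus the increase in the number of busy servers. Divided by $N$, it tends in $L^1$ to $\int_0^\delta(\lambda-y)\,dt$. The same holds on any interval, so $y\le\lambda$. We show that these messages are close to a Poisson process.

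Choose $T$ with $\bar F_{\rm MG}(T)\le\delta^2$. The \emph{release time} of a server is the current time plus its workload. Reveal the state at time $-T$, and then the evolution up to time $0$, with one exception. When a job is assigned a starting time $\le0$ and its completion time falls in $(0,\delta]$, reveal only this fact about its size and call its server \emph{hidden}. The completion time is revealed, and the server stops being hidden, as soon as the server receives another job or is sampled together with another server whose release time is in $(0,\delta]$.

A hidden server is busy until time $0$. Any comparison that leaves it hidden has the same outcome for all release times in $(0,\delta]$. So nothing that is revealed depends on the values that remain hidden. Given all that is revealed by time $0$, the release times of the $n$ hidden servers are therefore i.i.d., with density proportional to $e^{-s}$ on $(0,\delta]$. They are independent of the arrivals after time $0$. By Proposition \ref{prop:stable}, $\E n\le N\delta$.

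These $n$ times and the message times in $(0,\delta]$ can differ for four reasons.
\begin{enumerate}
\item A message follows a job that arrived before $-T$. The mean number of these is at most $N\bar F_{\rm MG}(T)\le N\delta^2$.
\item A message follows a job that starts in $(0,\delta]$, and so has size at most $\delta$. The mean number is at most $\lambda N\delta\,G(\delta)\le N\delta^2$.
\item A server that is hidden at time $0$ is sampled during $(0,\delta]$. The mean number is at most $\lambda d\delta\,\E n\le dN\delta^2$.
\item A release time was revealed because of a joint sample. The mean number is at most
\[
Nd^2\int_0^T\E\big(x^N(w)-x^N(w+\delta)\big)^2dw .
\]
Since $x$ is $1$-Lipschitz and $\int_0^\infty(x(w)-x(w+\delta))dw\le\delta$, the integral has a limit of at most $\delta^2$.
\end{enumerate}
Given $n$, the hidden times can in turn be coupled with a Poisson process of rate $n/\delta$ on $(0,\delta]$, independent of the arrivals, so that on average $O(n\delta+\sqrt n)$ points differ. In total, the messages differ from this process in $O(N\delta^2)+o(N)$ points on average.

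Adding or deleting one message changes the number of jobs that find the memory empty by at most one. Indeed, the two memory contents differ by at most one, and they merge when a job finds exactly one of them empty. With Poisson messages, the memory is a birth--death chain on $\{0,\dots,A\}$ with rates $n/\delta$ and $\lambda N$. The number of jobs that find it empty is then $N\delta\,\psi(\lambda-n/(N\delta))+o(N)$ in $L^1$, uniformly in $n\le N$ and in the initial state. In the actual system this number, divided by $N$, tends to $\int_0^\delta\alpha\,dt$. As $\psi$ is $1$-Lipschitz, we obtain
\[
\E\left|\frac1\delta\int_0^\delta\alpha\,dt-\psi\Big(\frac1\delta\int_0^\delta y\,dt\Big)\right|=O(\delta).
\]
Now let $\delta\to0$ and use Lebesgue's differentiation theorem.
\end{proof}

For LL($d$) we can compare a limit process with any deterministic profile.

\begin{proposition}\label{prop:comp}
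Consider LL($d$), and let $X:[0,\infty)\to[0,1]$ be deterministic, nonincreasing and Lipschitz. Put $I=\{v:x(v)>X(v)\}$ and $\Delta(w)=\E(x(w)-X(w))^+$. Then
\[
\Delta(w)\le\E\int_{I\cap(w,\infty)}\big(X'+\lambda\bar G+\alpha\Gamma[X]\big)(v)\,dv+d\int_0^w\Delta(v)\,dv .
\]
\end{proposition}
\begin{proof}
By \eqref{eq:char} with $\tau=0$, the function $v\mapsto x(-v,v)$ has derivative $-J(-v,v)$ and tends to zero. Integrate the derivative of $(x(-v,v)-X(v))^+$ over $(w,\infty)$, take expectations and use stationarity. This gives
\[
\Delta(w)=\E\int_{I\cap(w,\infty)}\big(X'+\lambda\bar G+\alpha\Gamma[x]\big)(v)\,dv .
\]
Let $D=(x^d-X^d)^+$ and $\tilde D(v)=\int_{(0,v]}D(v-s)G(ds)$. On $I$ we have $\Gamma[x]-\Gamma[X]\le\tilde D-D$. Outside $I$ we have $D=0$, so $\tilde D-D\ge0$. It remains to note that $\int_w^T(\tilde D-D)\le\int_0^wD$ for every $T>w$, and that $\alpha D\le d(x-X)^+$.
\end{proof}

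This reduces our problem to a statement about $b$ and $\alpha$.

\begin{proposition}\label{prop:reduce}
If every limit process satisfies $b=\lambda$ and $\alpha=\alpha^*$ a.s., then the cavity method is exact.
\end{proposition}
\begin{proof}
For SQ($d$), if $u_1,\dots,u_k$ are constant then \eqref{eq:ODE} determines $u_{k+1}$. By induction $u_k=u_k^*$ for all $k$. For LL($d$), apply Proposition \ref{prop:comp} with $X=\bar F$. The first term vanishes, so Gronwall's inequality gives $x\le\bar F$. Subtracting the limit of \eqref{eq:mean} from \eqref{eq:cavLL} then gives $\E(\bar F-x)(w)\le d\int_0^w\E(\bar F-x)$. Hence $x=\bar F$.

All subsequential limits agree, so $\E\alpha^N\to\alpha^*$, and $u_k^N\to u_k^*$ or $x^N(w)\to\bar F(w)$ in probability. By exchangeability, a fixed number of servers is distributed as a sample without replacement from the empirical distribution. This gives the first two items of Definition \ref{def:exact}.

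Poisson arrivals see time averages. For LL($d$), the probability of waiting longer than $w$ is thus $\lambda^{-1}\E[\alpha^Nx^N(w)^d]\to\pi_0\bar F(w)^d$. For SQ($d$), the probability of finding at least $k$ jobs tends to $\pi_0(u_k^*)^d$. So $R^N$ converges in distribution to $\tilde R$. These probabilities are bounded by $\bar F_{\rm MG}(w)$ and $\lambda^k$, and $\bar F_{\rm MG}$ is integrable if $\E S^2<\infty$. Dominated convergence gives the convergence of the means.
\end{proof}

\section{Analysis of the limit process}\label{sec:analysis}

We now verify the hypothesis of Proposition \ref{prop:reduce}. The first two theorems have a common core. We will find a finite measure $\nu$ on $(0,\infty)$, of mass $|\nu|$, and an integrable process $\eta$ such that
\begin{equation}\label{eq:C1}
b'=\lambda-b+\eta-\alpha b^d-|\nu|b,\qquad \eta(t)\ge\int b(t-v)\,\nu(dv),
\end{equation}
and such that, for all $a\in[0,\lambda]$ and $\beta\in[0,1]$,
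\begin{equation}\label{eq:C2}
\E\big[\eta\vee(a\beta^d+|\nu|\beta)\big]\le\E\big[(\alpha\vee a)(b\vee\beta)^d+|\nu|(b\vee\beta)\big].
\end{equation}
For exponential job sizes, $\nu=0$ and $\eta$ is the rate at which waiting jobs enter service. Inequality \eqref{eq:C2} then limits the variability of this rate in terms of the two factors of the rate $\alpha b^d$ at which jobs start to wait.

\begin{proposition}\label{prop:core}
Suppose that $b$ is Lipschitz and that \eqref{eq:C1} and \eqref{eq:C2} hold. Then $b=\lambda$ and $\alpha=\alpha^*$ a.s.\ for IP, CP and BCP. The same holds for ISM if job sizes are exponential and $\nu=0$.
\end{proposition}
\begin{proof}
\emph{Probing.} We first check \eqref{eq:between} for CP with $\lambda>b_0$. On $\{b<b_0\}$ we have $\alpha=0$, so there
\[
b'(t)\ge\lambda-b_0+\int\big(b(t-v)-b(t)\big)\nu(dv).
\]
Moreover, $\one\{b(t)<b_0\}(b(t-v)-b(t))$ is at least $b(t-v)\wedge b_0-b(t)\wedge b_0$, which has mean zero. By \eqref{eq:nodrift} we get $0\ge(\lambda-b_0)\P(b<b_0)$. So \eqref{eq:between} holds for all three schemes.

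Take $(a,\beta)=(\alpha^*,\lambda)$ in \eqref{eq:C2} and put $c=\alpha^*\lambda^d+|\nu|\lambda$. By \eqref{eq:between} and the monotonicity of $\pi$, the variable on the right equals $\alpha b^d+|\nu|b$ on $\{b>\lambda\}$ and $c$ elsewhere. The variable on the left is at least $\eta$ on $\{b>\lambda\}$ and at least $c$ elsewhere. Using \eqref{eq:C1} and \eqref{eq:nodrift}, we find
\[
0\ge\E\big[(\eta-\alpha b^d-|\nu|b)\one\{b>\lambda\}\big]=\E(b-\lambda)^+ .
\]
As $\E b=\lambda$, we get $b=\lambda$, and then $\alpha=\alpha^*$ by \eqref{eq:between}.

\emph{ISM.} Let $y$ be as in Proposition \ref{prop:ISM}. By \eqref{eq:C1}, $\eta\ge0$ and $\eta-y=b-\lambda$. We claim that
\begin{equation}\label{eq:cx}
\E[\eta\vee c]\le\E[y\vee c]\qquad\text{for all }c\le\lambda .
\end{equation}
For $c<0$ this follows from $\eta\ge0$ and $\E\eta=\E y$. For $c\in[0,\lambda]$, take $a=\psi(c)$ and $\beta=(c/\psi(c))^{1/d}\le1$, so that $\Phi(c,\beta)=0$. Since $\Phi$ is nondecreasing in its first argument,
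\[
\Phi(y\vee c,b\vee\beta)\ge\one\{b>\beta\}\Phi(y,b)=\one\{b>\beta\}\,b' .
\]
The right side has mean zero. Hence $\E[(\alpha\vee a)(b\vee\beta)^d]\le\E[y\vee c]$, and \eqref{eq:C2} gives \eqref{eq:cx}.

By convexity, $\eta\vee c\ge y\vee c+\one\{y>c\}(b-\lambda)$. So \eqref{eq:cx} and $y\le\lambda$ imply $\E[(b-\lambda)\one\{y>c\}]\le0$ for all real $c$. Since $\E b=\lambda$ and $\Phi(\cdot,\lambda)$ is nondecreasing, it follows that $\E[(b-\lambda)\Phi(y,\lambda)]\le0$. On the other hand, \eqref{eq:nodrift} gives
\[
0=\E[(b-\lambda)b']=\E[(b-\lambda)\Phi(y,\lambda)]-\E\big[\psi(y)(b-\lambda)(b^d-\lambda^d)\big].
\]
As $\psi>0$, this forces $b=\lambda$. Then $\Phi(y,\lambda)=b'=0$, so $\alpha=\psi(y)=\alpha^*$.
\end{proof}

\subsection{SQ($d$)}

\begin{theorem}\label{thm:SQ}
For SQ($d$) with exponential job sizes and any $\lambda<1$, the cavity method is exact for IP, CP, BCP and ISM.
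\end{theorem}
\begin{proof}
By \eqref{eq:ODE}, relation \eqref{eq:C1} holds with $\nu=0$ and $\eta=u_2$. Given $a$ and $\beta$, let $c_1=\beta$ and $c_{k+1}=ac_k^d$. This sequence is nonincreasing and tends to zero. Put $U_k=u_k\vee c_k$. For $k\ge2$ and a.e.\ $t$,
\[
U_k'\le(\alpha\vee a)(U_{k-1}^d-U_k^d)-(U_k-U_{k+1}).
\]
Where $u_k>c_k$, this follows from \eqref{eq:ODE}. Elsewhere it follows from
\[
U_k'=0=a(c_{k-1}^d-c_k^d)-(c_k-c_{k+1}).
\]
Take expectations and sum over $k\ge2$. Since $\E U_k'=0$ and $\E U_k\to0$, we obtain $\E U_2\le\E[(\alpha\vee a)U_1^d]$, which is \eqref{eq:C2}. Propositions \ref{prop:core} and \ref{prop:reduce} complete the proof.
\end{proof}

\subsection{LL($d$)}

\subsubsection{Exponential and Decreasing Hazard Rate Job Sizes}

Assume that $G$ has a density $g$ and that the hazard rate $g/\bar G$ is nonincreasing, with $g_0=g(0^+)<\infty$. Brown \cite{Brown} proved that a distribution with a nonincreasing hazard rate has a concave renewal function. The renewal density $m=g+g*m$ is thus nonincreasing, from $g_0$ to $1$. We write $m(w)=1+\nu(w,\infty)$, so that $|\nu|=g_0-1$. For exponential job sizes $\nu=0$. The renewal identity $G=m*\bar G$ gives
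\begin{equation}\label{eq:renewal}
g=g_0\bar G-\nu*\bar G\quad\text{a.e.},\qquad \bar G_e=\bar G+(m-1)*\bar G .
\end{equation}

\begin{theorem}\label{thm:DHR}
Consider LL($d$) with any $\lambda<1$. If job sizes have a bounded nonincreasing hazard rate, the cavity method is exact for IP, CP and BCP. If they are exponential, it is also exact for ISM.
\end{theorem}
\begin{proof}
By Propositions \ref{prop:eq}, \ref{prop:reduce} and \ref{prop:core}, it suffices to prove \eqref{eq:C1} and \eqref{eq:C2}. We first change variables, and then take a maximum in the new variables.

Let $r(t,w)=-\alpha(t)\,\partial_w\big(x(t,w)^d\big)\ge0$, and define
\begin{align*}
q(t,w)&=\int_w^\infty r(t+w-v,v)\,dv,\\
\zeta(t,w)&=q(t,w)+\int_{(w,\infty)}b(t+w-v)\,\nu(dv).
\end{align*}
These are integrable, since $\E q(t,0)=\E[\alpha b^d]$. Put $\eta(t)=\zeta(t,0)$, and let $\kappa=\lambda-\alpha b^d+q(\cdot,0)\ge0$ be the rate at which jobs enter service. Substituting \eqref{eq:J} in \eqref{eq:char} and using Tonelli's theorem, we get
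\[
x(t,\cdot)=Y_t+q(t,\cdot)*\bar G,\qquad Y_t(w)=\int_{-\infty}^t\kappa(s)\bar G(t+w-s)\,ds .
\]
In particular $b(t)=Y_t(0)$. Differentiating this in $t$ and using \eqref{eq:renewal} gives
\[
b'(t)=\kappa(t)-g_0b(t)+\int b(t-v)\,\nu(dv),
\]
which is \eqref{eq:C1}. Differentiating $Y_t$ in $w$ gives, in the same way,
\[
Y_t'=-g_0Y_t+\nu*Y_t+(\zeta-q)(t,\cdot).
\]
By \eqref{eq:renewal}, $\bar G$ solves the homogeneous equation $Y'=-g_0Y+\nu*Y$ with $Y(0)=1$. Variation of constants gives $Y_t=b(t)\bar G+(\zeta-q)(t,\cdot)*\bar G$. Therefore
\begin{equation}\label{eq:rep}
x(t,\cdot)=b(t)\bar G+\zeta(t,\cdot)*\bar G .
\end{equation}

Now fix $a$ and $\beta$. Let $\tilde x=\bar F_{a,\beta}$, $\tilde r=-a(\tilde x^d)'$ and
\[
\tilde\zeta(w)=a\tilde x(w)^d+\beta\nu(w,\infty)=\int_w^\infty\tilde r(v)\,dv+\beta\nu(w,\infty).
\]
By Proposition \ref{prop:profile} and \eqref{eq:renewal}, $\tilde x=\beta\bar G+\tilde\zeta*\bar G$. The difference
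\[
\zeta(-w,w)-\tilde\zeta(w)=\int_w^\infty\big(r(-v,v)-\tilde r(v)\big)dv+\int_{(w,\infty)}\big(b(-v)-\beta\big)\nu(dv)
\]
has bounded variation in $w$ and vanishes at infinity. The chain rule for its positive part gives
\begin{align*}
(\eta(0)-\tilde\zeta(0))^+\le{}&\int_0^\infty\one\{\zeta(-v,v)>\tilde\zeta(v)\}\big(r(-v,v)-\tilde r(v)\big)dv\\
&+\int(b(-v)-\beta)^+\nu(dv).
\end{align*}
Add $\tilde\zeta(0)$ and take expectations. By stationarity we may evaluate all terms at time $0$, so
\begin{equation}\label{eq:kato}
\E[\eta\vee\tilde\zeta(0)]\le\E\int_0^\infty\big(r\one\{\zeta>\tilde\zeta\}+\tilde r\one\{\zeta\le\tilde\zeta\}\big)dw+|\nu|\,\E[b\vee\beta].
\end{equation}

Put $Z=\zeta\vee\tilde\zeta$ and $X=(b\vee\beta)\bar G+Z*\bar G$. By \eqref{eq:rep}, $X\ge x\vee\tilde x$. Moreover,
\[
-X'=(b\vee\beta)g+Z*g-Z\quad\text{a.e.},
\]
and the same formula holds for $x$ with $(b,\zeta)$ and for $\tilde x$ with $(\beta,\tilde\zeta)$. Hence $-X'\ge-x'\ge0$ where $Z=\zeta$, and $-X'\ge-\tilde x'\ge0$ where $Z=\tilde\zeta$. The integrand in \eqref{eq:kato} is therefore at most $-(\alpha\vee a)(X^d)'$. Its integral is at most $(\alpha\vee a)(b\vee\beta)^d$. As $\tilde\zeta(0)=a\beta^d+|\nu|\beta$, this proves \eqref{eq:C2}.
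\end{proof}

\subsubsection{General Job Sizes}

From here on, $G$ is any distribution on $(0,\infty)$ with mean one. It may have atoms or an infinite variance. For $p\in[0,1]$ and $v\in[0,1)$, let $h=pv^d$ and
\[
\Xi_p(v)=\int_0^v\frac{s^d}{1-ps^d}\,ds=v^{d+1}\sum_{j\ge1}\frac{h^{j-1}}{jd+1}.
\]
The series shows that
\begin{equation}\label{eq:Xi}
\Xi_p(v)\le\frac{v^{d+1}}{(d+1)(1-h)},\qquad
\Xi_p(v)\le\frac{v^{d+1}}{dh}\log\frac1{1-h}\le\frac{v^{d+1}}{d\sqrt{1-h}} ,
\end{equation}
where the middle expression is read as a limit if $h=0$. The first bound is strict if $h>0$. For a probing scheme, define
\[
\theta_+=\sup_{\lambda<v\le1}\frac{\pi(v)-\pi_0}{v-\lambda}\,\Xi_{\pi_0}(\lambda),\qquad
\theta_-=\sup_{0<v<\lambda}\frac{\pi_0-\pi(v)}{\lambda-v}\,\Xi_{\pi_0}(v).
\]
These constants do not depend on $G$.

\begin{proposition}\label{prop:gain}
Consider LL($d$) with a probing scheme. If \eqref{eq:between} holds and $\theta_++\theta_-<1$, then $b=\lambda$ and $\alpha=\alpha^*$ a.s.
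\end{proposition}
\begin{proof}
Proposition \ref{prop:comp} with $X=\bar F$ and $w=0$ gives
\begin{equation}\label{eq:gain}
\E(b-\lambda)^+\le\E\Big[(\alpha-\alpha^*)\int_I\Gamma[\bar F]\,dw\Big],\qquad I=\{x>\bar F\}.
\end{equation}
By Proposition \ref{prop:profile} and \eqref{eq:Gamma}, $-\bar F'\ge\lambda(1-\pi_0\bar F^d)\bar G$. The substitution $s=\bar F(w)$ thus yields, for $v\le\lambda$,
\[
\lambda\int_{\{\bar F\le v\}}\Gamma[\bar F]^-\,dw\le\lambda\int_{\{\bar F\le v\}}\bar F^d\bar G\,dw\le\Xi_{\pi_0}(v).
\]
If $b\le\lambda$, then $\alpha\le\alpha^*$ and $I\subset\{\bar F\le b\}$. The variable on the right of \eqref{eq:gain} is then at most $(\pi_0-\pi(b))\Xi_{\pi_0}(b)$. If $b>\lambda$, then $\alpha\ge\alpha^*$. As $\Gamma[\bar F]$ has integral zero, its positive and negative parts have the same integral, so the variable is at most $(\pi(b)-\pi_0)\Xi_{\pi_0}(\lambda)$. Therefore
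\[
\E(b-\lambda)^+\le\theta_+\E(b-\lambda)^++\theta_-\E(\lambda-b)^+ .
\]
Since $\E b=\lambda$, the two expectations on the right are equal, so both vanish.
\end{proof}

\begin{proposition}\label{prop:theta}
We have $\theta_++\theta_-<1$ for IP. The same holds for CP and BCP if $d\le3$ or $d(1-\lambda)\le1/12$.
\end{proposition}
\begin{proof}
For IP, let $v_0=v\wedge\lambda$. Between $v$ and $\lambda$, the derivative of $1/\pi$ is at most $d(1-v_0^d)$ in absolute value. So $|\pi(v)-\pi_0|\le\pi_0d(1-v_0^d)|v-\lambda|$. By \eqref{eq:Xi}, $\pi_0d\,\Xi_{\pi_0}(v_0)\le-\log(1-v_0^d)$. As $-s\log s\le1/e$, both $\theta_+$ and $\theta_-$ are at most $1/e$.

For CP and BCP, put $h=H(\lambda)$. Proposition \ref{prop:slope} gives $\pi'\le(d-1)(1-h)/\lambda^{d+1}$ on $[\lambda,1]$. By \eqref{eq:Xi},
\[
\theta_+\le\frac{d-1}{d+1},\qquad\theta_+\le\sqrt{1-h}\le\sqrt{d(1-\lambda)},
\]
and the first bound is strict if $\pi_0>0$. On $(0,\lambda)$, the bound on $\pi'$ can be written as
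\[
-\big(s^{d-1}(\pi_0-\pi(s))\big)'\le(d-1)s^{-2}(1-\pi_0s^d).
\]
The right side decreases in $s$. Integration over $[v,\lambda]$ gives
\[
\pi_0-\pi(v)\le(d-1)(\lambda-v)(1-\pi_0v^d)/v^{d+1},
\]
so $\theta_-\le(d-1)/(d+1)$ by \eqref{eq:Xi}. If $\pi_0=0$, then $\theta_-=0$. This proves the claim for $d\le3$.

Now let $\varepsilon=d(1-\lambda)\le1/12$, so that $\theta_+<0.29$. For $v<\lambda$ put $\sigma=d(1-v)>\varepsilon$. Since $v^d\le e^{-\sigma}$,
\begin{equation}\label{eq:Xi1}
\Xi_{\pi_0}(v)\le\Xi_1(v)\le\frac{v^{d+1}}{d\sqrt{1-e^{-\sigma}}},\qquad\text{and}\quad\Xi_1(v)<\frac{0.47}{d}\ \text{ if }\sigma\ge1 .
\end{equation}
If $\sigma\ge1$, then $\lambda-v\ge11/(12d)$, so the expression in the definition of $\theta_-$ is below $0.52$. If $\sigma\le1$, we use $\pi'(s)\le d^2(1-s)/v^{d+1}$ on $[v,\lambda]$ and $1-e^{-\sigma}\ge(1-e^{-1})\sigma$. The expression is then at most
\[
\frac{\sigma+\varepsilon}{2\sqrt{(1-e^{-1})\sigma}}\le\frac{1+\varepsilon}{2\sqrt{1-e^{-1}}}<0.69 .
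\]
Hence $\theta_++\theta_-<0.98$.
\end{proof}

Under CP the memory could hold a number of ids of order $N$, in which case $\alpha$ need not be a function of $b$. The next result shows that \eqref{eq:between} still holds.

\begin{proposition}\label{prop:CP}
Consider LL($d$) with CP and $\lambda>b_0$. If $d\le3$ or $d(1-\lambda)\le1/12$, then $\P(b<b_0)=0$.
\end{proposition}
\begin{proof}
Let $\bar b\ge\lambda$ be the essential supremum of $b$, and put $p=\pi(\bar b)$. Then $0\le\alpha\le\lambda p$, and \eqref{eq:Gamma} gives $J\ge\lambda(1-px^d)\bar G$. On $\{b(0)<b_0\}$, divide by $1-px^d$ and integrate along \eqref{eq:char} with $\tau=0$. This gives
\[
\lambda\le\int_0^{b(0)}\frac{ds}{1-ps^d}<b_0+p\,\Xi_p(b_0).
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
b_0+p\,\Xi_p(b_0)\le\lambda .
\end{equation}
By \eqref{eq:Xi1} the left side is below $1-0.53/d$, which settles the case $d(1-\lambda)\le1/12$.

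For $d\le3$ we first show that
\begin{equation}\label{eq:upper}
\bar b-\frac{p\,\bar b^{d+1}}{d+1}\le\lambda .
\end{equation}
If not, there is a $v\in(0,\bar b)$ with $v-pv^{d+1}/(d+1)=\lambda$. Picard iteration gives a solution of
\[
-X'=\lambda\bar G+\lambda p\,\big(\Gamma[X^+]\big)^+,\qquad X(0)=v .
\]
It is nonincreasing and Lipschitz. By \eqref{eq:Gamma} and $\lambda\bar G\le-X'$,
\[
\lambda\int_0^T\big(\Gamma[X^+]\big)^+\le\lambda\int_0^T\big(\Gamma[X^+]\big)^-\le\lambda\int_0^T(X^+)^d\bar G\le\frac{v^{d+1}}{d+1}.
\]
Hence $X(T)\ge v-\lambda-pv^{d+1}/(d+1)=0$ for all $T$. As $X'+\lambda\bar G+\alpha\Gamma[X]\le0$, Proposition \ref{prop:comp} with $w=0$ gives $b\le v$ a.s. This contradicts $v<\bar b$ and proves \eqref{eq:upper}.

Put $h=p\bar b^d=d(\bar b-b_0)\in(0,1]$, so that $\bar b/b_0=1+h/(d-1)$. Then \eqref{eq:upper} and \eqref{eq:Xi} give
\[
\lambda-b_0\ge\frac{h(2-h)}{d(d+1)},\qquad
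p\,\Xi_p(b_0)\le\frac{h}{d(d+1)}\cdot\frac{d-1}{(1+h/(d-1))^d-h}.
\]
For $d\in\{2,3\}$ the last denominator is at least $1+h/2+h^2/2$. Since
\[
(2-h)(1+h/2+h^2/2)=2+h^2(1-h)/2\ge d-1,
\]
we obtain \eqref{eq:goal}.
\end{proof}

We can now state the main result for general job sizes.

\begin{theorem}\label{thm:gen}
Consider LL($d$) with $d\ge2$, load $\lambda<1$ and any job size distribution on $(0,\infty)$ with mean one. The cavity method is exact for IP. It is exact for CP, and for BCP with any memory size, if $d\le3$ or $\lambda\ge1-1/(12d)$.
\end{theorem}
\begin{proof}
By Propositions \ref{prop:avg} and \ref{prop:CP}, every limit process satisfies \eqref{eq:between}. Propositions \ref{prop:gain} and \ref{prop:theta} give $b=\lambda$ and $\alpha=\alpha^*$, and Proposition \ref{prop:reduce} applies.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

In the cases covered by Theorems \ref{thm:SQ}--\ref{thm:gen}, the rescaling of the arrival rate found in \cite{HV} holds for the limit of the stationary $N$-server systems, with no independence assumption. In particular, for exponential job sizes the mean response time of the queue at the cavity is the limit of the true mean response time, for both policies and all four schemes.

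Three cases are not covered. The first is LL($d$) with ISM and non-exponential job sizes. The second is LL($d$) with CP or BCP when $d\ge4$, the load is below $1-1/(12d)$ and the job sizes do not have a bounded decreasing hazard rate. Our estimates leave a gap there, and we know of no counterexample. The third is SQ($d$) with non-exponential job sizes. Since our proofs use compactness, they also give no rate of convergence in $N$.

\end{document}
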